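# The Exact Cost of Hard ROI Constraints in Smooth Repeated Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser can enforce a budget by leaving the market when her money runs out, but she cannot repair a return-on-investment (ROI) deficit this way. We determine what this difference costs. We consider a buyer in $T$ i.i.d. second-price auctions who must meet a fixed number of budget and ROI constraints with probability one. We assume that her dual problem is smooth and nondegenerate, and that some auctions improve all ROI balances at once. When the distribution is known, her optimal regret against hindsight is $(C+\Lambda+o(1))\log T$. When it is known only up to a small perturbation, the local minimax constant is $2C+\Lambda$. Here $C$ is an explicit trace. The term $\Lambda$ vanishes if no ROI constraint binds, and otherwise is the eigenvalue of a nonlinear elliptic equation on an orthant. If the only binding constraint is an ROI constraint, the two constants are $3C$ and $4C$, whereas a budget gives $C$ and $2C$. With two binding ROI constraints, $\Lambda/C$ can be arbitrarily large.

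*Key words*: online advertising, return-on-investment, pacing, logarithmic regret, state-constrained control

## 1. Introduction

Advertisers commonly ask a bidding algorithm to respect spending limits and targets on the return per dollar spent. Golrezaei, Jaillet, Liang and Mirrokni (2021) study this problem in repeated second-price auctions, and point out that the two kinds of constraint behave differently. Expenditure only grows, so a stopping rule enforces a budget. The ROI balance moves in both directions, so stopping cannot restore it. They impose both constraints in expectation and obtain $\tilde O(\sqrt T)$ regret for finitely many arrival types.

Feng et al. (2023) obtain $\tilde O(\sqrt T)$ regret while meeting the ROI constraint exactly. For the related problem of allocating a replenished resource, Ao et al. (2024) and Chen et al. (2026) give guarantees that are tight up to logarithmic factors. For budgets alone and smooth distributions, the optimal regret is itself $\Theta(\log T)$ (Lueker 1998, Bray 2025). These results therefore leave open the following question.

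*In a smooth market, is an ROI constraint intrinsically more expensive than a budget, and what is the best way to bid under it?*

**The optimal regret.** We answer this question for any fixed number of constraints, under the smoothness, nondegeneracy and strict feasibility conditions of Assumption 1. The coefficient of $\log T$ has three parts (Theorem 1).

- Steering the binding balances to zero at time $T$ costs $C$.
- Learning an unknown local perturbation of the distribution costs another $C$.
- Keeping the binding ROI balances nonnegative along the way costs $\Lambda$.

The third part is the main subject of this paper. It equals $2C$ when the only binding constraint is an ROI constraint, but it is not additive over constraints. In an explicit known market with two ROI targets whose increments have correlation $\omega$, the optimal regret is asymptotic to
$$\frac14\Big(1+\frac{\pi}{\arccos(-\omega)}\Big)\log T .$$
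To our knowledge, these are the first sharp logarithmic regret constants for bidding under ROI constraints.

**Bidding with a barrier.** The eigenfunction associated with $\Lambda$ tells the buyer how to bid. She corrects her dual variables by its gradient, which repels the ROI balances from zero. With a single binding ROI constraint, the leading drift of the balance is that of a Brownian excursion. A perturbation of the same eigenfunction gives a lower bound for every strategy.

**Scope.** Our smoothness assumption excludes distributions with finite support. Our result for unknown distributions is a local minimax result: the algorithm is tuned to a reference distribution and competes uniformly over a neighborhood of it. We do not construct a single algorithm that attains the constant without any prior information.

Appendix A discusses further related work and the origins of our techniques.

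## 2. Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm, $|x|_A^2=x^\top Ax$, and $\log_+=\max\{\log,0\}$. Positive constants $c,K$ depend only on the instance and may change from line to line. Constants $c_\varepsilon,K_\varepsilon$ may also depend on an accuracy $\varepsilon$, and $K'$ may depend on all tuning parameters. No constant depends on $T$ or on the perturbed distribution $Q$ introduced below.

**Model.** The buyer has finite sets $\mathcal B$ of budgets and $\mathcal R$ of ROI constraints. In period $t$ she sees a valuation $v_t\ge0$ and weights $w_t^j\ge0$, and submits a bid $b_t$. She wins if $b_t$ is at least the highest competing bid $d_t>0$, in which case $z_t=1$ and she pays $d_t$. She then observes $d_t$. The arrivals $(v_t,w_t,d_t)$ are bounded and i.i.d. A win yields utility $u_t=v_t-\alpha d_t$, where $\alpha\ge0$ is her capital cost.

**Financial constraints.** Given budget rates $\rho_j>0$ and targets $\gamma_j>0$, put
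$$(a^j,y_t^j)=(\rho_j,\,-w_t^jd_t)\quad (j\in\mathcal B),\qquad (a^j,y_t^j)=(0,\;w_t^j-\gamma_jd_t)\quad (j\in\mathcal R).$$
The *balance* is $S_t=\sum_{i\le t}(a+y_iz_i)$. A non-anticipating, possibly randomized strategy is *feasible* if $S_T\ge0$ almost surely. We choose units so that $|u_t|,|y_t^j|,\rho_j\le1$. Golrezaei et al. (2021) have one budget with $w=1$ and one ROI constraint with $w=v$.

**Buyer's regret.** Let
$$\mathrm{OPT}=\max\Big\{\sum_tu_tz_t:\ z\in[0,1]^T,\ \sum_t(a+y_tz_t)\ge0\Big\}.$$
Under an arrival distribution $Q$, the regret is $\mathrm{Reg}_Q=\mathbb E_Q[\mathrm{OPT}-\sum_tu_tz_t]$. Fix a reference distribution $P$. For $\kappa\in[0,1/2]$, define
$$\mathcal N_\kappa=\{Q:|dQ/dP-1|\le\kappa\},\qquad \mathrm{Reg}^*(T,\kappa)=\inf_{\text{feasible strategies}}\ \sup_{Q\in\mathcal N_\kappa}\mathrm{Reg}_Q .$$
Thus $\kappa=0$ is the case of a known distribution.

## 3. A Primal-dual View of Regret

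The dual function and the pacing rule with multipliers $x$ are
$$D_Q(x)=a\cdot x+\mathbb E_Q(u+x\cdot y)_+,\qquad z^x=\mathbb I\{u+x\cdot y\ge0\}.$$
For $x\ge0$, the quantity $u+x\cdot y$ is affine and nonincreasing in $d$. Hence a bid implements $z^x$.

**Assumption 1 (Regular instance).**

1. $D_P$ has a minimizer $\lambda$ over $x\ge0$ and is $C^2$ near $\lambda$. The binding set $I=\{j:\lambda_j>0\}$ is nonempty, and $\partial_jD_P(\lambda)>0$ for $j\notin I$.
2. Let $\xi=(a+yz^\lambda)_I$, which has mean zero. The matrices $J=\nabla^2D_P(\lambda)_{II}$ and $\Sigma=\mathbb E_P[\xi\xi^\top]$ are positive definite.
3. With positive probability, $y^j>0$ for all $j\in\mathcal R$.

We write
$$H=J^{-1},\qquad C=\tfrac12\operatorname{tr}(H\Sigma),\qquad R=I\cap\mathcal R .$$
Unless stated otherwise, vectors are restricted to $I$, and multipliers outside $I$ are zero.

A *rule* $z$ is a possibly randomized decision based on one arrival. With $X=a+yz$, its drift is $m(z)=\mathbb E_QX$ and its second moment is $M(z)=\mathbb E_Q[XX^\top]$.

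**Lemma 1 (Local structure).** *Suppose Assumption 1 holds. For every $\eta>0$ there is $\sigma\in(0,\eta)$ such that the following holds for all sufficiently small $\kappa$ and all $Q\in\mathcal N_\kappa$. There is a point $\lambda_Q$ with $|\lambda_Q-\lambda|\le K\kappa$ and $m(z^{\lambda_Q})=0$. Define the loss of a rule by*
$$\ell(z)=D_Q(\lambda_Q)-\mathbb E_Q[uz]-\lambda_Q\cdot m(z)=\mathbb E_Q\big[|u+\lambda_Q\cdot y|\,|z-z^{\lambda_Q}|\big].$$

*(i) If $x,x'$ are within $\sigma$ of $\lambda_Q$, then $x>0$, every nonbinding balance has drift at least $c$ under $z^x$, and*
$$|m(z^x)-m(z^{x'})-J(x-x')|\le\eta|x-x'|,\qquad |M(z^x)-\Sigma|\le\eta .$$

*(ii) Every rule satisfies $|m(z)|\le K\sqrt{\ell(z)}$ and*
$$\mathbb E_Q\big[|y||z-z^\lambda|\big]+|M(z)-\Sigma|\le K\sqrt{\ell(z)}+\eta .$$

*(iii) For every rule $z$, all $|p|,|e|\le\sigma/2$, and $x=\lambda_Q+p+e$,*
$$\ell(z)\ge p\cdot m(z)-\tfrac12|p|_J^2-\eta|p|^2,\tag{1}$$
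$$\ell(z^x)\le p\cdot m(z^x)-\tfrac12|p|_J^2+\tfrac12|e|_J^2+\eta(|p|^2+|e|^2).\tag{2}$$

*(iv) $0\le TD_Q(\lambda_Q)-\mathbb E_Q\mathrm{OPT}\le K$.*

The proof is in Appendix B. Let $\ell_t$ and $m_t$ be the loss and drift of the rule used in period $t$, given the past. By part (iv), the regret is within $K$ of
$$\overline{\mathrm{Reg}}_Q:=TD_Q(\lambda_Q)-\mathbb E\sum_tu_tz_t=\mathbb E\sum_t\ell_t+\lambda_Q\cdot\mathbb ES_T.\tag{3}$$

The difference between budgets and ROI constraints enters at one point. For $j\in R$, the variable $\xi^j$ has mean zero and positive variance, so $P(y^j<0)>0$. With positive probability, no future auction can raise balance $j$. Every feasible strategy must therefore satisfy
$$S_t^j\ge0\quad\text{almost surely, for all }t\le T\text{ and }j\in R.\tag{4}$$
A budget balance, in contrast, may be negative for most of the horizon.

## 4. A Confinement Problem and the Optimal Regret

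By Lemma 1, the binding balances resemble a random walk with covariance $\Sigma$, to which the buyer can add drift $m$ at cost $\frac12|m|_H^2$. The Bellman operator of this control problem is
$$F[f]=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)-\tfrac12|\nabla f|_J^2 .$$
On functions of the coordinates in $R$, it involves only the principal blocks $\Sigma_R$ and $J_R$. Let $O=(0,\infty)^R$, and let $\mu(s)=\min_{j\in R}s_j$.

**Proposition 1 (Confinement eigenvalue).** *Let $R\ne\emptyset$, and let $\Sigma_R,J_R$ be positive definite. There is exactly one $\Lambda>0$ for which some smooth, convex, coordinatewise nonincreasing function $V:O\to\mathbb R$ satisfies*
$$F[V]=0,\qquad V(ts)=V(s)-\Lambda\log t\quad(t>0),\qquad V(s)\to\infty\text{ as }s\to\partial O.\tag{5}$$
*One can choose $V$ so that $|\nabla V|\ge c/\mu$ and $|\nabla^iV|\le K/\mu^i$ for $i=1,2,3$.*

If $R=\emptyset$, we set $\Lambda=0$, $V=0$ and $1/\mu=0$. Our main result follows from Theorems 2 and 3 below.

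**Theorem 1 (Optimal regret).** *Under Assumption 1,*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}^*(T,0)}{\log T}=C+\Lambda,$$
*and*
$$\lim_{\kappa\downarrow0}\liminf_{T\to\infty}\frac{\mathrm{Reg}^*(T,\kappa)}{\log T}=\lim_{\kappa\downarrow0}\limsup_{T\to\infty}\frac{\mathrm{Reg}^*(T,\kappa)}{\log T}=2C+\Lambda .$$

The eigenvalue is explicit in two cases.

**Proposition 2.** *(i) If $\Sigma_R$ and $J_R$ are diagonal, and in particular if $|R|=1$, then $\Lambda=\sum_{j\in R}\Sigma_{jj}/J_{jj}$.*

*(ii) If $|R|=2$, $\Sigma_R=\nu J_R$ for a scalar $\nu$, and $\Sigma_R$ has correlation $\omega$, then $\Lambda=\nu\pi/\arccos(-\omega)$.*

Part (i) settles the smooth, hard-constraint version of the ROI dominant regime of Golrezaei et al. (2021).

**Corollary 1 (One budget and one ROI constraint).** *Take one budget with $w=1$ and one ROI constraint with $w=v$. Suppose that some $\theta\in(\alpha,\gamma)$ satisfies*
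$$\mathbb E[(v-\gamma d)\mathbb I\{v\ge\theta d\}]=0,\qquad \mathbb E[d\,\mathbb I\{v\ge\theta d\}]<\rho .$$
*Suppose also that the measure $\mathbb E[d\,\mathbb I\{v/d\in\cdot\}]$ has a continuous positive density $f$ near $\theta$. Then the constants in Theorem 1 are $3C$ and $4C$, where*
$$C=\frac{(\gamma-\alpha)\,\mathbb E[(v-\gamma d)^2\mathbb I\{v\ge\theta d\}]}{2(\gamma-\theta)^3f(\theta)} .$$

No such fixed factor exists for two ROI constraints.

**Example 1.** Take two ROI constraints and no budget, with $\alpha=\gamma_1=\gamma_2=1$ and $d=1/2$. Let $y\in\{-1/8,1/8\}^2$ have mean zero and correlation $\omega\in(-1,1)$. Let $\zeta$ be independent of $y$ and uniform on $[-1/4,1/4]$. Set $w^j=1/2+y^j$ and $v=1/2-y^1-y^2+\zeta$.

Then $D_P(x)=\mathbb E(\zeta+(x-\mathbf 1)\cdot y)_+$. Assumption 1 holds with $\lambda=\mathbf 1$, $J=2\mathbb E[yy^\top]$ and $\Sigma=J/4$. Hence
$$C=\frac14,\qquad\Lambda=\frac{\pi}{4\arccos(-\omega)} .$$
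As the targets come into conflict, $\omega\to-1$ and $\Lambda/C\to\infty$.

The propositions and the corollary are proved in Appendix C.

## 5. Online Barrier Pacing Algorithm

The algorithm has three components: a potential, a learning rule, and restarts.

**Potential.** For a horizon $T'$, put $n=T'-t$ and $N=N(t)=tn/T'$. Note that $\frac12\min\{t,n\}\le N\le\min\{t,n\}$. Define
$$U(t,s)=V(s_R)+\frac{|s|_H^2}{2n}+(C+\Lambda)\log n .$$
Since $s\cdot\nabla V=-\Lambda$, direct substitution gives
$$\partial_tU+F[U]=F[V]=0.\tag{6}$$
The associated drift is $-J\nabla U=-J\nabla V-s/n$. When the only binding constraint is an ROI constraint, this is $\Sigma/s-s/n$, the drift of a Brownian excursion.

We strengthen the barrier slightly to control discrete effects. For a normalized balance $q$, let
$$h(q)=1+|q|+1/\mu(q),\qquad\Psi(q)=\exp\big(\theta_0(V(q_R)+c_0|q|^2+K_0)\big),$$
with constants $\theta_0,c_0,K_0$ fixed in Appendix D.1. The potential used by the algorithm is
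$$W(t,s)=U(t,s)+\varepsilon\Psi(s/\sqrt N).$$

**Learning rule.** Let $\mathcal E$ be a $J$-norm ball centered at $\lambda$ with Euclidean diameter $\sigma/2$. Starting from $\hat\lambda_0=\lambda$, update
$$\hat\lambda_t=\operatorname{Proj}^J_{\mathcal E}\Big(\hat\lambda_{t-1}-\frac1tH\big(a+y_tz_t^{\hat\lambda_{t-1}}\big)\Big).\tag{7}$$
The buyer can compute this whatever she bid, because she observes $d_t$.

**Restarts.** If the balance becomes atypical, the buyer pauses and starts again. Below, $\rho_0=\min(\{1\}\cup\{\rho_j\})$, and to *sit out* is to bid zero.

> **Algorithm 1** Barrier Pacing
>
> **Input:** $\lambda,J,\Sigma,V,\Psi$, accuracy $\varepsilon$, radius $\sigma$, integer $t_0$.
>
> Repeat the following *attempt* until the horizon ends.
>
> 1. **Warm up.** Alternate between sitting out $\lceil1/\rho_0\rceil$ periods and bidding $\min_{j\in\mathcal R}w^j/\gamma_j$ once, until every ROI balance is at least $t_0$.
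> 2. **Reset the clock.** Relabel the remaining periods $1,\dots,T'$. If $T'\le2t_0$, sit out to the end. Otherwise start (7) afresh and sit out periods $1,\dots,t_0$. Set the working balance $s_{t_0}=\sqrt{N(t_0)}\,\mathbf 1_R$.
> 3. **Pace.** For $t=t_0,t_0+1,\dots$, set $\tau=t$ and go to Step 4 if
>    (a) $(h\Psi)(s_t/\sqrt N)>N^{1/20}$, or
>    (b) some nonbinding balance is below $1$, or
>    (c) $n\le t_0$.
>    Otherwise use the rule $z^x$ in period $t+1$, with $x=\hat\lambda_t-\nabla W(t,s_t)$, and set $s_{t+1}=s_t+a+y_{t+1}z_{t+1}$.
> 4. **Pause.** Sit out $\lceil\tau/\rho_0\rceil$ periods.

**Theorem 2 (Regret of Barrier Pacing).** *Suppose Assumption 1 holds. For every $\varepsilon\in(0,1/2)$ there are $\sigma$, $t_0$ and $\kappa>0$ such that Algorithm 1 is feasible and, for all $T\ge2$ and $Q\in\mathcal N_\kappa$,*
$$\mathrm{Reg}_Q\le(2C+\Lambda+K\varepsilon)\log T+K' .$$
*If $Q=P$ and (7) is replaced by $\hat\lambda_t\equiv\lambda$, the bound holds with $C$ in place of $2C$.*

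The proof is in Appendix D.

## 6. A Matching Lower Bound

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds. Then, for every fixed $\kappa>0$,*
$$\mathrm{Reg}^*(T,0)\ge(C+\Lambda-o(1))\log T,\qquad \mathrm{Reg}^*(T,\kappa)\ge(2C+\Lambda-o(1))\log T .$$
*Both bounds hold even if the buyer sees $d_t$ before bidding.*

An arbitrary strategy may approach $\partial O$, where $V$ is singular. We therefore deform $V$ into a strict subsolution that is smooth up to the faces of $O$. The resulting Bellman inequality charges $C+\Lambda$ for control and leaves a squared error in the drift. The van Trees inequality shows that this error costs a further $C$. The proof is in Appendix E.

# Appendices

Appendix A reviews related work. Appendices B to E contain the proofs for Sections 3 to 6. Appendix F states the standard results that we use.

## A. Extended Literature Review

**Bidding under ROI constraints.** Besides the papers in the introduction, Balseiro et al. (2024) analyze practical pacing schemes for budget and ROI constraints, and Castiglioni et al. (2024) treat stochastic and adversarial inputs together. Vaze and Sinha (2025) show that sublinear regret under a strict constraint is impossible uniformly over all distributions. Our asymptotics concern a fixed regular instance and its neighborhood.

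**Logarithmic regret in resource allocation.** Jasin (2014), Arlotto and Xie (2020), Li and Ye (2022) and Bray (2025) obtain logarithmic or nearly logarithmic regret for packing constraints. The term $-s/n$ in our drift is the re-solving correction from this literature. Zhang (2026a) shows that degeneracy can make the regret polynomial. Kumar and Kleinberg (2022) and Ao et al. (2024) study resources that can be replenished. The closest algorithmic work is Chen et al. (2026), whose policy builds an inventory of order $\sqrt T$ and then runs it down.

**Confinement of diffusions.** Boundary blow-up as a description of state constraints is due to Lasry and Lions (1989). Lifshits and Nikitin (2024) show that keeping a function on one side of a one-dimensional Brownian path takes logarithmic energy. When $\Sigma_R$ is proportional to $J_R$, a logarithmic transformation makes (5) linear. The exponent in Proposition 2(ii) is then the classical exit exponent of a cone (Spitzer 1958, Denisov and Wachtel 2015). This transformation is unavailable for general $\Sigma_R$ and $J_R$.

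**Proof techniques.** Bellman inequalities are used for upper bounds by Vera et al. (2021) and for lower bounds by Zhang (2026b). Update (7) is the Robbins–Monro procedure with its efficient gain. Our statistical argument follows the proof of the van Trees inequality in Gill and Levit (1995).

## B. Proofs for Section 3

**Proof of Lemma 1.** In this proof $y$ has all its coordinates. Wherever $D_P$ is differentiable, ties $u+x\cdot y=0$ with $y\ne0$ have probability zero. Hence $\nabla D_Q(x)=\mathbb E_Q[a+yz^x]$ near $\lambda$.

We first claim that, for $x$ in a fixed neighborhood of $\lambda$ and all $s>0$,
$$\mathbb E_Q\big[|y|\,\mathbb I\{|u+x\cdot y|\le s|y|\}\big]\le Ks.\tag{8}$$
It suffices to treat small $s$ and $Q=P$. Suppose the event occurs, $y\neq0$, and $y^j$ is a largest coordinate in absolute value. Then the rules with multipliers $x\pm Ks\mathbf e_j$ disagree. The expectation of $|y^j|$ on this disagreement is $\partial_jD_P(x+Ks\mathbf e_j)-\partial_jD_P(x-Ks\mathbf e_j)=O(s)$. Summing over $j$ proves (8).

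*(i)* By (8), $\mathbb E[|y||z^x-z^{x'}|]\le K|x-x'|$. The increments of $\nabla D_Q$ and $\nabla D_P$ between $x$ and $x'$ therefore differ by at most $K\kappa|x-x'|$. In particular, $D_Q$ is uniformly strongly convex on a fixed ball around $\lambda$ in $\mathbb R^I$. Its gradient in $\mathbb R^I$ at $\lambda$ is $O(\kappa)$, which gives $\lambda_Q$. The claims in (i) now follow from continuity of $\nabla^2D_P$, Assumption 1(1), and the bound
$$|M(z)-M(z')|\le K\mathbb E_Q[|y||z-z'|].$$

*(ii)* Splitting according to the event in (8) gives $\mathbb E_Q[|y||z-z^{\lambda_Q}|]\le Ks+\ell(z)/s$. Optimize over $s$ and use $|\lambda_Q-\lambda|\le K\kappa$.

*(iii)* Every rule satisfies $\mathbb E_Q[uz]+(\lambda_Q+p)\cdot m(z)\le D_Q(\lambda_Q+p)$. Hence
$$\ell(z)-p\cdot m(z)\ge D_Q(\lambda_Q)-D_Q(\lambda_Q+p).$$
For $z=z^x$, the left side exceeds the right side by exactly $D_Q(x-e)-D_Q(x)+e\cdot m(z^x)$. Integrating the gradient estimate in (i) gives (1) and (2).

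*(iv)* Let $\hat D$ be the dual function of the empirical distribution. By LP duality, $\mathrm{OPT}=T\min_{x\ge0}\hat D(x)\le T\hat D(\lambda_Q)$, where $x$ now has all coordinates. This gives the first inequality.

Strong convexity in the binding coordinates, positive slopes in the others, and convexity imply
$$D_Q(x)-D_Q(\lambda_Q)\ge c\min\{|x-\lambda_Q|^2,|x-\lambda_Q|\}\qquad(x\ge0).$$
Let $\Delta=\sup_x|T^{-1}\sum_ty_tz_t^x-\mathbb E_Q[yz^x]|$. Integrating subgradients along a segment gives
$$\hat D(x)-\hat D(\lambda_Q)\ge D_Q(x)-D_Q(\lambda_Q)-\Delta|x-\lambda_Q| .$$
If $\Delta\le c$, it follows that $\mathrm{OPT}\ge T\hat D(\lambda_Q)-KT\Delta^2$. If $\Delta>c$, the same bound holds because $\mathrm{OPT}\ge0$ and $\hat D(\lambda_Q)\le K$. Take expectations and apply Lemma 4. ∎

## C. Proofs for Section 4

In Appendices C.1 and C.2, all vectors and matrices are restricted to $R$.

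### C.1. Proof of Proposition 1

**Step 1: a discounted problem.** Let $B$ be a standard Brownian motion. For $\beta\in(0,1]$ and $L\ge1$, consider
$$\inf_b\ \mathbb E\int_t^\infty\tau^{-\beta}\Big(\tfrac12|b_\tau|_{J^{-1}}^2+L\tau^{-3/2}\sum_j(-Z_\tau^j)_+\Big)d\tau,$$
where $b$ is adapted, $dZ=b\,d\tau+\Sigma^{1/2}dB$, and $Z_t=s$. By Brownian scaling, the value is $t^{-\beta}\varphi(s/\sqrt t)$ for some function $\varphi$.

The dynamics are linear, and the cost is convex in $(Z,b)$ and nonincreasing in $Z$. So $\varphi$ is convex and coordinatewise nonincreasing. The time weights decrease, so the value is nonincreasing in $t$.

The substitution $q=Z/\sqrt\tau$, with time $\log\tau$, gives the problem in Lemma 2. Thus $\varphi$ is smooth on $O$, and there
$$2F[\varphi]=\psi:=2\beta\varphi+q\cdot\nabla\varphi,\qquad0\le\psi\le2\beta\varphi.\tag{9}$$
The lower bound on $\psi$ is monotonicity in $t$. The upper bound is monotonicity in $q$.

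The control $b^j=\Sigma_{jj}/Z^j$ makes each coordinate a scaled three-dimensional Bessel process. Starting from $q\in O$ at time $1$, it incurs no penalty, and $\mathbb E(Z_\tau^j)^{-2}\le K/(q_j^2+\tau-1)$. Hence
$$\beta\varphi(q)\le K\big(1+\log_+(1/\mu(q))\big).\tag{10}$$

Let $L\to\infty$. The functions $\varphi$ increase to a finite convex function $\varphi_\beta$ on $O$. Convexity bounds their gradients locally, so Lemma 2 gives local convergence of all derivatives. Thus (9) and (10) hold for $\varphi_\beta$.

Keep only the cost on $[1,2]$, use $J^{-1}\succeq c\Sigma^{-1}$, and apply Lemma 3. As $L\to\infty$, this gives
$$\varphi_\beta(q)\ge-c\log\mathbb P\big(q+\Sigma^{1/2}B_\tau\in\bar O\text{ for all }\tau\le1\big).$$
So $\varphi_\beta$ tends to infinity at $\partial O$.

**Step 2: estimates uniform in $\beta$.** Write $\varphi=\varphi_\beta$. By (9), $|\nabla\varphi|_J^2\le\operatorname{tr}(\Sigma\nabla^2\varphi)$. Multiply by the square of a cutoff function, integrate by parts, and apply Cauchy–Schwarz. The mean of $|\nabla\varphi|^2$ on the ball of radius $\mu(q)/2$ around $q$ is then at most $K/\mu(q)^2$.

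By convexity, $|\nabla\varphi(q+r)|\ge|\nabla\varphi(q)|/2$ whenever $r$ makes an angle of at most $\pi/3$ with $\nabla\varphi(q)$. Therefore
$$|\nabla\varphi|\le K/\mu.\tag{11}$$

Since $\nabla^2\varphi\succeq0$, (9) and (10) also give
$$|\nabla^2\varphi|\le K(1+|\nabla\varphi|^2)\big(1+\log_+(1/\mu)\big).$$
The gradient is unbounded along the perpendicular from $q$ to the nearest face. Integrating the derivative of $\arctan|\nabla\varphi|$ along this segment gives, for small $\mu=\mu(q)$,
$$\frac\pi2-\arctan|\nabla\varphi(q)|\le K\mu\log(1/\mu).$$
Thus $-\mathbf 1\cdot\nabla\varphi\ge|\nabla\varphi|\ge c/(\mu\log(1/\mu))$ near the boundary. This bound is not integrable at zero. Hence $\varphi(q)-\varphi(q+\mathbf 1)\to\infty$ as $\mu(q)\to0$, uniformly in $\beta$.

**Step 3: the limit is homogeneous.** Use (10), (11) and Lemma 2 to choose $\beta\to0$ along which $\varphi_\beta-\varphi_\beta(\mathbf 1)\to V$ locally with all derivatives, and $2\beta\varphi_\beta\to\Lambda$, a constant. The limit $V$ is convex, nonincreasing, and infinite at $\partial O$. It satisfies
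$$2F[V]=\psi:=\Lambda+q\cdot\nabla V\in[0,\Lambda].$$
We show that $\psi=0$. Define
$$\mathcal Lf=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)-(J\nabla V+q/2)\cdot\nabla f .$$
Differentiating the identity $2F[V(t\,\cdot)](q)=t^2\psi(tq)$ at $t=1$ gives $\mathcal L\psi=\psi$. Moreover,
$$\mathcal LV=\tfrac12\Lambda-\tfrac12|\nabla V|_J^2,\qquad\mathcal L|q|^2=\operatorname{tr}\Sigma-2q\cdot J\nabla V-|q|^2 .$$
For small $c_0>0$, the function $\Phi=V+c_0|q|^2$ therefore satisfies
$$\mathcal L\Phi\le K-c(|\nabla V|^2+|q|^2).\tag{12}$$

The sublevel sets of $\Phi$ are compact in $O$, since $V$ has an affine minorant and blows up at $\partial O$. For $\delta>0$, the function $\psi-\delta\Phi$ thus attains its maximum. At a maximizer, $\psi=\mathcal L\psi\le\delta\mathcal L\Phi\le K\delta$. Consequently $\psi\le\delta(K+\Phi-\min\Phi)$ everywhere. Letting $\delta\to0$ gives $\psi=0$, which proves (5).

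If $\Lambda=0$, then $q\cdot\nabla V=0$ and monotonicity would force $V$ to be constant. So $\Lambda>0$.

Now $F[V]=0$ and convexity give $|\nabla^2V|\le K|\nabla V|^2$, so $1/|\nabla V|$ is Lipschitz. Following the perpendicular to the nearest face gives $|\nabla V|\ge c/\mu$. The upper bounds on the derivatives follow from (11) and Lemma 2, applied after rescaling a ball of radius $\mu/2$.

**Step 4: a strict subsolution, and uniqueness.** For $\varepsilon\in(0,1)$, put
$$V^\varepsilon(s)=(1-\varepsilon)V(As),\qquad A=\mathrm{Id}+\delta\mathbf 1\mathbf 1^\top .$$
The matrix $A$ maps $\bar O\setminus\{0\}$ into $O$, and $\mu(As)\ge\delta|s|$ there. For small $\delta$, we have $A\Sigma A\succeq(1-K\delta)\Sigma$ and $AJA\preceq(1+K\delta)J$. Convexity and $F[V]=0$ give
$$2F[V^\varepsilon](s)\ge(1-\varepsilon)\big[1-K\delta-(1-\varepsilon)(1+K\delta)\big]\,|\nabla V(As)|_J^2 .$$
Fix $\delta$ small in terms of $\varepsilon$. Then, on $\bar O\setminus\{0\}$,
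$$F[V^\varepsilon]\ge c_\varepsilon|s|^{-2},\qquad|\nabla^iV^\varepsilon|\le K_\varepsilon|s|^{-i}\ \ (i=1,2,3),\qquad s\cdot\nabla V^\varepsilon=-(1-\varepsilon)\Lambda.\tag{13}$$

Strict positivity of $F[V^\varepsilon]$ holds for every convex solution of (5), since its gradient never vanishes. Suppose $V,\tilde V$ are such solutions, with eigenvalues $\Lambda>\tilde\Lambda$. Take $\varepsilon=1-\tilde\Lambda/\Lambda$. Then $\tilde V-V^\varepsilon$ is invariant under scaling and blows up on $\partial O\setminus\{0\}$, so it has a minimum in $O$. At that point $0=F[\tilde V]\ge F[V^\varepsilon]>0$, a contradiction. ∎

### C.2. Proof of Proposition 2

For (i), take $V(s)=-\sum_j(\Sigma_{jj}/J_{jj})\log s_j$.

For (ii), the equation $F[V]=0$ says that $g=e^{-V/\nu}$ satisfies $\operatorname{tr}(\Sigma\nabla^2g)=0$. The function $g$ is positive, vanishes on $\partial O$, and is homogeneous of degree $\Lambda/\nu$. The map $\Sigma^{-1/2}$ sends $O$ to a wedge of angle $\arccos(-\omega)$ and makes $g$ harmonic. Its angular factor is then a multiple of $\sin(\Lambda\phi/\nu)$. Positivity and the boundary condition force $(\Lambda/\nu)\arccos(-\omega)=\pi$. ∎

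### C.3. Proof of Corollary 1

The rule with budget multiplier $x_B$ and ROI multiplier $x_R$ wins exactly when
$$v/d\ge(\alpha+x_B+\gamma x_R)/(1+x_R).$$
This threshold equals $\theta$ at $\lambda=(0,(\theta-\alpha)/(\gamma-\theta))$. The hypotheses make $\lambda$ a minimizer, make the budget strictly slack, and make $D_P$ twice continuously differentiable near $\lambda$. The chain rule gives
$$J=(\gamma-\theta)f(\theta)\cdot\frac{(\gamma-\theta)^2}{\gamma-\alpha}.$$
The variable $\xi=(v-\gamma d)\mathbb I\{v\ge\theta d\}$ has mean zero and is negative with positive probability. Hence $\Sigma>0$ and $P(v>\gamma d)>0$, so Assumption 1 holds. Finally, $\Lambda=\Sigma/J=2C$. ∎

## D. Proofs for Section 5

Throughout the proof of Theorem 2, we first fix $\varepsilon$ and then take $\eta$ small. Next we take $\sigma$ and $\kappa$ from Lemma 1, with $\kappa$ small enough that $\lambda_Q\in\mathcal E$. Finally we take $t_0$ large. The constants $K_\varepsilon$ do not depend on these later choices.

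### D.1. The barrier

Regard $\mathcal L$ as an operator in all coordinates of $I$. The computation giving (12) is unchanged. With $c_0$ small, Proposition 1 shows that $\Phi=V+c_0|q|^2+K_0$ satisfies
$$\mathcal L\Phi\le K-ch^2,\qquad|\nabla^i\Phi|\le Kh^i\quad(i=1,2,3).$$
Integrating $-\mathbf 1\cdot\nabla V\ge c/\mu$ along the diagonal gives $V(q_R)\ge c\log_+(1/\mu)-K(1+|q|)$. Hence $\Phi\ge c\log h$ for large $K_0$. Also, $\Phi$ is bounded wherever $h$ is bounded.

Since $\mathcal L\Psi=\theta_0\Psi(\mathcal L\Phi+\frac{\theta_0}2|\nabla\Phi|_\Sigma^2)$, a small $\theta_0$ gives
$$\mathcal L\Psi\le K-ch^2\Psi,\qquad|\nabla^i\Psi|\le Kh^i\Psi\ \ (i=1,2,3),\qquad1\le h\le\Psi^K.\tag{14}$$

Let $G(t,s)=\Psi(s/\sqrt N)$. Using the homogeneity of $V$ and the identity $N/n+N'/2=1/2$, we obtain
$$\partial_tG+\tfrac12\operatorname{tr}(\Sigma\nabla^2G)-J\nabla U\cdot\nabla G=\mathcal L\Psi/N.\tag{15}$$
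Together with (6), this yields
$$\partial_tW+F[W]=\varepsilon\mathcal L\Psi/N-\tfrac12\varepsilon^2|\nabla G|_J^2\le K\varepsilon/N.\tag{16}$$

### D.2. The learning rule

Let $e_t=\hat\lambda_t-\lambda_Q$. We claim that, for $t\ge1$ and each fixed integer $k\ge1$,
$$t\,\mathbb E|e_t|_J^2\le2C+K\eta,\qquad\mathbb E(t|e_t|^2)^k=O(1),\tag{17}$$
where the second bound depends only on $k$ and the instance.

Projection does not increase the $J$-distance to $\lambda_Q$. By Lemma 1(i), $f_t=\mathbb E|e_t|_J^2$ therefore satisfies
$$f_t\le\Big(1-\frac{2-K\eta}t\Big)f_{t-1}+\frac{2C+K\eta}{t^2}\qquad(t\ge2).$$
Since $f_1\le K\sigma^2$, induction gives $tf_t\le(2C+K\eta)/(1-K\eta)$.

For $f_t^{(k)}=\mathbb E|e_t|_J^{2k}$, Taylor expansion similarly gives
$$f_t^{(k)}\le\Big(1-\frac{3k}{2t}\Big)f_{t-1}^{(k)}+O\big(t^{-2}f_{t-1}^{(k-1)}+t^{-2k}\big).$$
Induction on $k$ and then on $t$ gives $f_t^{(k)}=O(t^{-k})$.

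### D.3. Feasibility

Every attempt starts with nonnegative balances, as we now check inductively. The warm-up preserves nonnegativity. At time $t_0$, every true balance is at least $\rho_0t_0$, and the binding balances dominate the working balance. This domination persists in Step 3.

For $t_0\le t<\tau$, we have $h\Psi\le N^{1/20}$ and $N\ge t_0/2$. For large $t_0$, it follows that:

- each binding ROI balance is at least $\sqrt N/h\ge1$;
- each binding budget has at least $\rho_0n-h\sqrt N\ge1$ left to spend;
- each nonbinding balance is at least $1$, by test (b).

So the next purchase neither creates an ROI deficit nor overspends a budget. The pause either reaches the horizon or makes all budget balances nonnegative again.

Moreover, $p_t=-\nabla W(t,s_t)$ satisfies
$$|p_t|\le Kh\Psi/\sqrt N\le\sigma/2 .$$
Thus Lemma 1 applies to $x=\lambda_Q+p_t+e_t$, and a bid implements $z^x$.

### D.4. Early stopping is rare

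Condition on the history up to the end of a warm-up. Fix an integer $k$ with $(h\Psi)^{60}\le\Psi^k$. Below, $\mathbb E_t$ conditions on the history through period $t$, and $\Delta$ denotes the change during period $t+1$.

For $t<\tau$, the functions $h$ and $\Psi$ change by at most a factor of two along the segment from $(t,s_t)$ to $(t+1,s_{t+1})$. Expand to first order in time and second order in space. By (14) and Proposition 1, the remainder is at most $Kh^4\Psi^kN^{-3/2}$ for $G^k$. For $W$, it is at most $Kh^4\Psi N^{-3/2}\le KN^{-5/4}$. In particular,
$$\mathbb E_t\Delta G^k\le kG^{k-1}\Big\{\partial_tG+\nabla G\cdot m+\tfrac12\operatorname{tr}(M\nabla^2G)+K\frac{|\nabla G|^2}G\Big\}+Kh^4\Psi^kN^{-3/2}.$$

Lemma 1(i) gives $|M-\Sigma|\le\eta$ and
$$m=-J\nabla U-\varepsilon J\nabla G+O(\eta|\nabla U|+\eta\varepsilon|\nabla G|+|e_t|).$$
Also $|\nabla U|\le Kh/\sqrt N$. By (14) and (15), for small $\eta$ the expression in braces is at most
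$$\frac{K-ch^2\Psi}N-c\varepsilon|\nabla G|^2+\frac K\varepsilon|e_t|^2+K\frac{|\nabla G|^2}\Psi .$$
If $\Psi\ge K/\varepsilon$, the second term absorbs the last. Otherwise the last term is at most $K_\varepsilon/N$. For large $t_0$, the term $-ch^2\Psi$ absorbs the Taylor remainder. Young's inequality now yields
$$\mathbb E_t\Delta G^k\le\frac{K_\varepsilon(1+N|e_t|^2)^k-cG^k}N .$$

Let $g_t=\mathbb E[G(t,s_t)^k\,\mathbb I\{\tau\ge t\}]$. Since $N\le t$, (17) gives $g_{t+1}\le(1-c/N)g_t+K_\varepsilon/N$. As $g_{t_0}=\Psi(\mathbf 1_R)^k$, we conclude that
$$\mathbb E\big[(h\Psi)^{60}\,\mathbb I\{\tau\ge t\}\big]\le g_t\le K_\varepsilon.\tag{18}$$

By Markov's inequality, test (a) stops the attempt at time $t$ with probability at most $K_\varepsilon N^{-3}$. Nonbinding balances start Step 3 at $\rho_0t_0$ or more and have drift at least $c$. By Azuma's inequality, test (b) stops the attempt at time $t$ with probability at most $e^{-ct}$.

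A further attempt can occur only if $\tau<T'/2$, which requires (a) or (b). Summing over $t$ gives, for large $t_0$,
$$\mathbb EN(\tau)\le K',\qquad\mathbb P(\text{a further attempt occurs})\le\varepsilon.\tag{19}$$

### D.5. Bounding regret

For $t<\tau$, combine (2), (16) and the Taylor expansion of $W$. The terms involving $p_t\cdot m_{t+1}$ cancel, leaving
$$\ell_{t+1}+\mathbb E_t\Delta W\le\tfrac12|e_t|_J^2+\frac{K\varepsilon}N+K\eta\Big(\frac{h^2\Psi^2}N+|e_t|^2\Big)+KN^{-5/4}.$$
Choose $\eta$ so that $\eta K_\varepsilon\le\varepsilon$. Sum over $t$, using (17), (18) and $\sum_t1/N\le2\log T+2$. This gives
$$\mathbb E\sum_{t=t_0+1}^\tau\ell_t\le W(t_0,s_{t_0})-\mathbb EW(\tau,s_\tau)+(C+K\varepsilon)\log T+K' .$$

Here $W(t_0,s_{t_0})\le(C+\Lambda)\log T+K'$. We also have $|s_\tau|\le KN(\tau)$, and $W(\tau,s_\tau)\ge-KN(\tau)$ because $V$ has an affine minorant. By the definition of $\ell$, Step 3 contributes $\mathbb E\sum\ell_t+\lambda_Q\cdot\mathbb E(s_\tau-s_{t_0})$ to $\overline{\mathrm{Reg}}_Q$.

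Every other period contributes at most $K$. The warm-up has expected length $O(t_0)$ by Assumption 1(3), and the pause occupies at most $KN(\tau)$ periods. By (19), an attempt therefore contributes at most
$$(2C+\Lambda+K\varepsilon)\log T+K'$$
in conditional expectation. The expected number of attempts is at most $1/(1-\varepsilon)$, which proves the first bound in Theorem 2.

If $Q=P$ and $\hat\lambda_t\equiv\lambda$, then $e_t=0$. This removes one term $C\log T$. ∎

## E. Proofs for Section 6

**Proof of Theorem 3.** Fix $\varepsilon\in(0,1/2)$ and take $\eta$ small. Take $\sigma$ and $\kappa\le\eta$ from Lemma 1. We may decrease $\kappa$, since doing so only decreases $\mathrm{Reg}^*(T,\kappa)$. Finally, take $\delta$ small in terms of these parameters, and $T$ large. Consider any feasible strategy and any $Q\in\mathcal N_\kappa$.

**Step 1: a Bellman inequality.** Put $n_t=T-t$ and $s_t=S_t+\delta^{-1}\mathbf 1_R$. With $V^\varepsilon$ from (13), redefine
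$$W(t,s)=(1-\varepsilon)\Big[V^\varepsilon(s_R)+\frac{|s|_H^2}{2n_t}+\big(C+(1-\varepsilon)\Lambda\big)\log n_t\Big].$$
Let $p_t=-\nabla W(t,s_t)$ and $\chi_t=1/|s_{t,R}|$, with $\chi_t=0$ if $R=\emptyset$. By (4), $\chi_t\le\delta$. The computation giving (6), together with (13), shows that
$$\partial_tW+F[W]=(1-\varepsilon)F[V^\varepsilon]+\frac{\varepsilon}{2(1-\varepsilon)}|p_t|_J^2\ge c_\varepsilon(\chi_t^2+|p_t|^2).\tag{20}$$

Let $\tau$ be the first $t$ with $|s_t|>\delta n_t$ or $n_t\le1/\delta$. Then $|p_t|\le K_\varepsilon\delta$ for $t<\tau$, and $|s_\tau|\le K\delta n_\tau$.

For $t<\tau$, the Taylor remainder of $W$ is at most $K_\varepsilon(\chi_t^3+\delta/n_t)$, and $|\nabla^2W|\le K_\varepsilon(\chi_t^2+1/n_t)$. Use Lemma 1(ii) and $\sqrt\ell\le\sqrt\delta+\ell/\sqrt\delta$ to obtain
$$\mathbb E_t\Delta W\ge\partial_tW-p_t\cdot m_{t+1}+\tfrac12\operatorname{tr}(\Sigma\nabla^2W)-K_\varepsilon\Big[\sqrt\delta\,\ell_{t+1}+(\sqrt\delta+\eta)\Big(\chi_t^2+\frac1{n_t}\Big)\Big].\tag{21}$$

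Let $\Pi$ be the radial projection onto the $H$-norm ball of radius $\sqrt\delta$. Define
$$\Gamma_t=\mathbb I\{t<\tau\}\,\Pi(m_{t+1}-Jp_t).$$
Apply (1) with $p=p_t+H\Gamma_t$. Since $\Gamma_t^\top H(m_{t+1}-Jp_t)\ge|\Gamma_t|_H^2$, we obtain
$$\ell_{t+1}\ge p_t\cdot m_{t+1}-\tfrac12|p_t|_J^2+\tfrac12|\Gamma_t|_H^2-K\eta(|p_t|^2+|\Gamma_t|^2).\tag{22}$$
Add (21) and (22). The slack in (20) absorbs the errors in $\chi_t^2$ and $|p_t|^2$. Thus, for $t<\tau$,
$$(1+\varepsilon)\ell_{t+1}+\mathbb E_t\Delta W\ge\frac{1-\varepsilon}2|\Gamma_t|_H^2-\frac\varepsilon{n_t}.\tag{23}$$

**Step 2: the periods after $\tau$.** Apply (1) in each such period with the fixed vector $p=-(1-\varepsilon)Hs_\tau/n_\tau$. We have $|p|\le K\delta\le\min_{j\in I}\lambda_{Q,j}$ and $S_T\ge0$, so $p\cdot s_T\ge-\lambda_Q\cdot S_T-K$. Summing gives
$$\mathbb E\Big[\sum_{t>\tau}\ell_t+\lambda_Q\cdot S_T\Big]\ge(1-\varepsilon)\,\mathbb E\frac{|s_\tau|_H^2}{2n_\tau}-K.\tag{24}$$
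By the definition of $\tau$, this also implies
$$\mathbb En_\tau\le K'(1+\overline{\mathrm{Reg}}_Q).\tag{25}$$

The term $V^\varepsilon(s_{\tau,R})$ is at most $K'$ by monotonicity and (4). Also $W(0,s_0)\ge(1-\varepsilon)^2(C+\Lambda)\log T-K'$. Sum (23), and combine it with (3) and (24):
$$(1+\varepsilon)\overline{\mathrm{Reg}}_Q\ge(C+\Lambda-K\varepsilon)\log T+\frac{1-\varepsilon}2\sum_t\mathbb E|\Gamma_t|_H^2-K\,\mathbb E\log n_\tau-K'.\tag{26}$$

For $Q=P$, we may assume $\overline{\mathrm{Reg}}_P\le(2C+\Lambda+1)\log T$, since otherwise there is nothing to prove. Then (25) and Jensen's inequality give $\mathbb E\log n_\tau=O(\log\log T)$. Dropping the sum in (26) and letting $\varepsilon\to0$ proves the first claim.

**Step 3: the cost of learning.** Let $dQ_\vartheta=(1+\vartheta\cdot\xi)\,dP$. Draw $\vartheta$ from a product of squared-cosine densities on a cube centered at zero. Take the cube small enough that $Q_\vartheta\in\mathcal N_\kappa$. This prior vanishes on the boundary and has finite Fisher information.

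Expectations now include $\vartheta$. As before, we may assume that the average of $\overline{\mathrm{Reg}}_{Q_\vartheta}$ is at most $(2C+\Lambda+1)\log T$. Then $\sum_t\mathbb E\ell_t$ and $\mathbb En_\tau$ are both $O(\log T)$.

Fix the first $t$ arrivals and the strategy's past randomization. These determine $p_t$, the event $\{t<\tau\}$, and the next rule $z$, without reference to $\vartheta$. By Lemma 1(ii),
$$\partial_\vartheta m_{t+1}=\mathbb E_P[(a+yz)\xi^\top]=\Sigma+O\big(\sqrt{\ell_{t+1}}+\eta\big).$$
The map $\Pi$ is Lipschitz. For $t<\tau$, it is the identity near $m_{t+1}-Jp_t$ unless $|m_{t+1}|\ge c\sqrt\delta$, which forces $\ell_{t+1}\ge c\delta$. Consequently,
$$\operatorname{tr}(H\,\mathbb E\,\partial_\vartheta\Gamma_t)\ge2C-K\eta-K'r_t,\qquad r_t=\sqrt{\mathbb E\ell_{t+1}}+\mathbb P(\tau\le t).$$

Let $Z_t$ be the $\vartheta$-gradient of the joint log-density of $\vartheta$ and the first $t$ arrivals. Given $\vartheta$, the scores $\xi_i/(1+\vartheta\cdot\xi_i)$ are independent and centered. Hence
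$$\mathbb E|Z_t|_H^2\le(2C+K\eta)t+K' .$$
Integration by parts in $\vartheta$ gives $\operatorname{tr}(H\,\mathbb E\,\partial_\vartheta\Gamma_t)=-\mathbb E[\Gamma_t^\top HZ_t]$. By Cauchy–Schwarz,
$$\mathbb E|\Gamma_t|_H^2\ge\frac{(2C-K\eta-K'r_t)_+^2}{(2C+K\eta)t+K'}\ge\frac{2C-K\eta}t-K'\Big(\frac{r_t}t+\frac1{t^2}\Big).$$

Now $\sum_t\sqrt{\mathbb E\ell_{t+1}}/t=O(\sqrt{\log T})$ by Cauchy–Schwarz, and $\mathbb P(\tau\le T/2)\le2\mathbb En_\tau/T$. Therefore
$$\sum_{1\le t\le T/2}\mathbb E|\Gamma_t|_H^2\ge(2C-K\eta)\log T-o(\log T).$$
Substitute this into the average of (26) over $\vartheta$, and apply Lemma 1(iv). The worst-case regret is at least the average regret. Letting $\varepsilon\to0$ proves the second claim. ∎

## F. Supplementary Lemmas

**Lemma 2 (Fleming and Soner 2006; Caffarelli and Cabré 1995).** *Consider the dynamics $dq=(b-q/2)\,dt+\Sigma^{1/2}dB$, with discount $\beta>0$ and running cost $\frac12|b|_{J^{-1}}^2+f(q)$, where $f\ge0$ is Lipschitz. The value function is a Lipschitz viscosity solution of*
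$$\beta\varphi=F[\varphi]-\tfrac12q\cdot\nabla\varphi+f .$$
*A locally Lipschitz viscosity solution of $\operatorname{tr}(\Sigma\nabla^2\varphi)=g(q,\varphi,\nabla\varphi)$, with $\Sigma\succ0$ and $g$ smooth, is smooth. Its derivatives are bounded locally in terms of $\Sigma$, $g$, and local bounds on $\varphi$ and $\nabla\varphi$.*

**Lemma 3 (Boué and Dupuis 1998).** *Let $B$ be a standard Brownian motion on $[0,1]$, let $f\ge0$ be a measurable path functional, and let $b$ be progressively measurable and square integrable. Then*
$$-\log\mathbb Ee^{-f(B)}\le\mathbb E\Big[f\Big(B+\int_0^\cdot b\Big)+\tfrac12\int_0^1|b|^2\Big].$$

**Lemma 4 (van der Vaart and Wellner 1996, Section 2.14).** *For a uniformly bounded VC-subgraph class, the supremum of the difference between empirical and true means over $T$ i.i.d. samples has second moment $O(1/T)$, uniformly over the distribution. This applies to each class $\{y^j\,\mathbb I\{u+x\cdot y\ge0\}\}_x$.*
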